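# EVERY WITHHELD BIT AND THE WORST-CASE COST OF XOR AUDIT RECORDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A connected paired-only record withholds exactly one bit of its $N$ raw responses. We ask whether this is the most damaging bit to withhold, and what further bits cost. A record may release any prescribed XORs, with any delay, provided that at most $k$ bits are withheld at each time. We determine the worst-case error exponent of the binary audit outside a window of $k$ of order $\sqrt N$. The reference bit is the worst single bit, and a second bit lowers the adaptive exponent again. Further bits then cost nothing, precisely as long as $k=o(\sqrt N)$. At $k=\lceil\sqrt{2N}\rceil$ the advantage of adaptation has disappeared, and the exponent stays constant again throughout $k=o(N)$. For $k$ proportional to $N$, it equals the larger of Gallager's random-coding and expurgated exponents. The extremal records in the sublinear regimes are pairing graphs. Finally, losing one nonlinear bit can cost more than losing any $o(N)$ linear bits, and we determine that worst case too.

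## 1 INTRODUCTION

An auditor often inherits a logging format and can choose only the queries. Anonymous (2026) studies a format that keeps differences of binary responses. With flip probability $\eta<1/2$, put

$$c=\tfrac12\log\frac{1-\eta}{\eta},\qquad \beta=\log\cosh c=-\log\big(2\sqrt{\eta(1-\eta)}\big).$$

Raw responses permit error exponent $\beta$. That paper shows that differences permit $\beta/2$ with a fixed design and $\beta-\log\cosh(c/3)$ with an adaptive one. Both losses come from a single missing bit, the orientation of the record.

Suppose now that the reference is replaced halfway through the audit, so that two bits are missing. The first half may favor one hypothesis and the second half the other. Each half can then be complemented separately, which makes the conflict harder to resolve. Other formats replace the reference often, store differences of differences, or publish in batches. Does each withheld bit take another share of the exponent? How many must be withheld before adaptation becomes useless?

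We optimize over all XOR formats that never withhold more than $k$ bits. Table 1 gives the answer.

**Table 1:** Worst-case exponents over XOR records (Theorem 5). The function $E_{\rm G}$ is defined in Section 3.

| Withheld bits | Fixed design | Adaptive design |
|---|---|---|
| $k=0$ | $\beta$ | $\beta$ |
| $k=1$ | $\beta/2$ | $\beta-\log\cosh(c/3)$ |
| $2\le k=o(\sqrt N)$ | $\beta/2$ | $\beta-\log\cosh(c/2)$ |
| $\sqrt{2N}\le k=o(N)$ | $\beta/2$ | $\beta/2$ |
| $k\log2\sim\rho N$, $\rho>0$ | $E_{\rm G}(\rho)$ | $E_{\rm G}(\rho)$ |

The first three adaptive exponents equal $-\log(\eta^\tau(1-\eta)^{1-\tau}+\eta^{1-\tau}(1-\eta)^\tau)$ at $\tau=1/2,\,1/3,\,1/4$. The progression does not continue to $1/5$ at $k=3$. Two bits already do as much harm as any $o(\sqrt N)$ bits. This plateau and its square-root endpoint are the main results. The square root arises because the relevant quantity is a product: the number of bits lost permanently, times the number that may be pending at once.

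The proofs use ideas from prediction with expert advice and from coding theory. Section 7 identifies what is borrowed.

## 2 A FIXED BUDGET AND A PRESCRIBED RECORD

We use the response model of Anonymous (2026). At time $t\le N$, the auditor chooses a control ($s_t=0$) or an informative query ($s_t=1$). The raw response is

$$X_t=\theta s_t\oplus E_t,\qquad E_t\overset{\rm iid}{\sim}{\rm Bern}(\eta),\qquad 0<\eta<\tfrac12,$$

where $\theta\in\{0,1\}$ is the hypothesis. Risk is the larger of the two error probabilities. Logarithms are natural, binary vectors are added modulo two, $|x|$ is the Hamming weight of a binary vector, and $x^t$ is its length-$t$ prefix.

**Records, backlog, and loss.** An *XOR record* prescribes, for each $t$, which XORs of $X_1,\dots,X_t$ are released after acquisition $t$. A single response counts as an XOR. Let $C_t\subseteq\mathbb F_2^t$ be the common kernel of everything released by then. The auditor knows exactly the *cell*

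$$F_t=X^t+C_t.$$

Truncation maps $C_{t+1}$ into $C_t$. The *backlog* of the record is $\max_t\dim C_t$, and its *loss* is $\dim C_N$. For a pairing graph, $\dim C_t$ is the current number of connected components. The connected paired-only record has backlog one.

The record is public and is fixed before the policy. This order matters: a record chosen after a fixed design $s$ could use the kernel $\{0,s\}$ and erase all evidence.

An adaptive policy chooses $s_t$ from $F_{t-1}$ and independent randomness. A fixed design chooses $s$ in advance. Write $R_{\rm ad}$ and $R_{\rm fix}$ for the optimal risks on a given record, and define

$$\mathcal E_j(N,k)=-\frac1N\log\max_{\text{backlog}\,\le\,k}R_j,\qquad j\in\{{\rm fix},{\rm ad}\}.$$

**Scores.** For a deterministic policy, set

$$\sigma_\theta(x)=\sum_{t\le N}(-1)^{x_t+\theta s_t},\qquad M=\min_{\theta\in\{0,1\}}\ \max_{x\in F_N}\sigma_\theta(x).$$

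The *score test* returns a hypothesis maximizing $\max_{x\in F_N}\sigma_\theta(x)$. Thus $M$ is the score of the rejected hypothesis. Let $Q$ be the law under which the raw responses are independent fair bits.

**Lemma 1 (Risk and the rejected score).** *For a record of loss $\ell$,*

$$2^{-\ell-1}e^{-\beta N}\min\mathbb E_Qe^{cM}\ \le\ R_{\rm ad}\ \le\ e^{-\beta N}\min\mathbb E_Qe^{cM},\tag{1}$$

*where the minima are over deterministic policies. Under any such policy, the score test has risk at most $e^{-\beta N}\mathbb E_Qe^{cM}$.*

*Proof.* A final cell $F$ determines all earlier cells, and hence all actions. Its probability is

$$P_\theta(F)=2^{-N}e^{-\beta N}\sum_{x\in F}e^{c\sigma_\theta(x)},$$

while $Q(F)=2^{\ell-N}$. The hypothesis rejected by the score test gives $F$ mass at most $Q(F)e^{-\beta N+cM}$. Summing over cells bounds the sum of the two errors. Both hypotheses give $F$ mass at least $2^{-\ell}Q(F)e^{-\beta N+cM}$. This bounds the equal-prior error of every test from below. For a randomized policy, condition on its seed. □

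We repeatedly use one fact about $Q$. If each sign $\epsilon_t$ is determined by $X^{t-1}$, then the variables $\epsilon_t(-1)^{X_t}$ are independent fair signs.

## 3 WHAT A FIXED DESIGN CAN GUARANTEE

The following functions are due to Gallager (1965):

$$\Gamma(r)=\begin{cases}r\log2-(1+r)\log\big(\eta^{\frac1{1+r}}+(1-\eta)^{\frac1{1+r}}\big),&0\le r\le1,\\[2pt] r\log2-r\log\big(1+e^{-\beta/r}\big),&r\ge1,\end{cases}$$

$$E_{\rm G}(\rho)=\sup_{r\ge0}\{\Gamma(r)-r\rho\}.$$

The two ranges of $r$ give the random-coding and expurgated exponents of the binary symmetric channel. Note that $\Gamma(r)\to\beta/2$ as $r\to\infty$.

**Lemma 2 (A design for every record).** *Every XOR record of loss $\ell$ satisfies $R_{\rm fix}\le2^{r\ell}e^{-N\Gamma(r)}$ for all $r\ge0$.*

*Proof.* We apply Gallager's estimates to a uniformly random design $s$. Let $P$ be the law of the noise vector. The two errors of the likelihood-ratio test sum to

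$$\Omega(s)=\sum_F\min\{P(F),P(F+s)\}.$$

For $r\ge1$, bounding the minimum by the geometric mean gives

$$\Omega(s)\le\sum_{g\in C_N}\sum_x\sqrt{P(x)P(x+g+s)}=\sum_{g\in C_N}e^{-\beta|g+s|}.$$

Therefore $\mathbb E_s\,\Omega(s)^{1/r}\le2^\ell\big((1+e^{-\beta/r})/2\big)^N$.

For $r\le1$, let $\mu(x)=P(x)^{1/(1+r)}$, with total mass $\mu_*$. The inequality $\min\{a,b\}\le a^{1/(1+r)}b^{r/(1+r)}$ and subadditivity give $\Omega(s)\le\sum_F\mu(F)\mu(F+s)^r$. Since $\mathbb E_s\,\mu(F+s)=2^{\ell-N}\mu_*$, concavity yields $\mathbb E_s\,\Omega(s)\le2^{r(\ell-N)}\mu_*^{1+r}$.

In each case some design attains the stated bound. □

A fixed design therefore keeps exponent at least $\beta/2$ whenever $\ell=o(N)$.

## 4 TWO ADAPTIVE POLICIES

Both policies end with the score test, and neither uses $\eta$.

**Theorem 3 (No single bit is worse than the reference).** *Every XOR record of backlog at most one satisfies*

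$$R_{\rm ad}\le16e^{5c/3}(N+1)\,e^{-N[\beta-\log\cosh(c/3)]}.$$

**Following the missing bit.** Write $C_N=\{0,g\}$, allowing $g=0$. At times with $g_t=0$, make an informative query, and let $S_t$ be the running sum of $(-1)^{X_u}$ over those times. Among times with $g_u=1$, let $A_t$ and $B_t$ be the corresponding sums over controls and informative queries. When $g_t=1$, choose a control if and only if $|A_{t-1}|\le|B_{t-1}|$. This is the less-certain-side rule of Anonymous (2026), applied on the support of $g$.

The rule uses only released information. If $g^{t-1}=0$, both counters are zero. Otherwise the backlog bound forces $C_{t-1}=\{0,g^{t-1}\}$. Adding $g^{t-1}$ to the responses negates both counters, so their magnitudes are known.

**Why the unpaired responses do no harm.** The best null and alternative scores are $S_N+|A_N+B_N|$ and $-S_N+|A_N-B_N|$. Let $a\le b$ be the final magnitudes of the two counters. One of the two absolute values equals $b+a$, and the other equals $b-a$. Averaging the corresponding scores with weights $1/3$ and $2/3$ gives

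$$3M\le|S_N|+3b-a.$$

Let $\tau\in\{0,\dots,N\}$ be the last time at which $|A_\tau|=|B_\tau|$, and call this value $h$. Put $\Delta_\tau=A_N+B_N-A_\tau-B_\tau$. If $\tau<N$, the next step gives magnitudes $(h-1,h)$ or $(h,h+1)$. From then on only the smaller counter moves, and it cannot overtake the other without a further tie. Hence $b\le h+1$ and $a\ge h-2-|\Delta_\tau|$. These inequalities also hold if $\tau=N$. Consequently,

$$3M\le|S_N|+|A_\tau|+|B_\tau|+|\Delta_\tau|+5.$$

Bound the right side by its maximum over the $N+1$ deterministic values of $\tau$ and the 16 ways of resolving the absolute values. Each resulting expression contains every $(-1)^{X_t}$ exactly once, with a sign determined by the past. Thus

$$\mathbb E_Qe^{cM}\le16(N+1)e^{5c/3}\cosh^N(c/3),$$

and Lemma 1 proves Theorem 3. □

With a larger backlog there are exponentially many explanations of the record. Some ambiguities last forever. Others are resolved only after the auditor has had to act. The next policy handles both kinds.

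**Theorem 4 (A common floor for XOR records).** *Suppose a record has backlog at most $k$ and loss at most $\ell$, where $k,\ell\ge1$ and $k\ell\le N$. Then*

$$-\frac1N\log R_{\rm ad}\ \ge\ \beta-\log\cosh(c/2)-(c+2)^2\Big(\frac{k\ell}{N}\Big)^{1/4}.$$

**One expert for each permanent ambiguity.** For $g\in C_N$, define

$$Y_g(t)=\max_{x\in F_t}\sum_{u\le t}\mathbf 1\{s_u=g_u\}(-1)^{x_u}.$$

The auditor can compute this at time $t$. The best null and alternative explanations in $F_N$ have the form $x$ and $x+g$ for some $g\in C_N$. Their scores satisfy

$$\tfrac12\big[\sigma_0(x)+\sigma_1(x+g)\big]=\sum_{u\le N}\mathbf 1\{s_u=g_u\}(-1)^{x_u}.$$

It follows that

$$M\le\max_{g\in C_N}Y_g(N).\tag{2}$$

A query with $s_u\ne g_u$ contributes nothing to $Y_g$. Under any weighting of $C_N$, one of the two query types has this property for at least half the weight. Table 2 uses exponential weights, with parameters

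$$\varepsilon=(k\ell/N)^{1/4},\qquad m=\lceil1/\varepsilon\rceil,\qquad L=km^2,\qquad\alpha=\varepsilon/L.$$

**Table 2:** Protocol for an arbitrary XOR record. Blocks have length $L$, except that the last may be shorter.

| Stage | Operation |
|---|---|
| Weigh | Before the block $(t,t']$, form probabilities $w_g\propto e^{\alpha Y_g(t)}$ on $C_N$. |
| Acquire | For each $u\in(t,t']$, choose $s_u$ so that $p_u=\sum_gw_g\mathbf 1\{s_u=g_u\}\le1/2$. |
| Decide | After acquisition $N$, apply the score test. |

**Reducing the analysis to one block.** Every member of $F_{t'}$ is $X^{t'}+h$ for some $h\in C_{t'}$, and its prefix belongs to $F_t$. Hence $Y_g(t')\le Y_g(t)+Z_g$, where

$$Z_g=\max_{h\in C_{t'}}\sum_{t<u\le t'}\mathbf 1\{s_u=g_u\}(-1)^{X_u+h_u}.$$

Put $\Phi(t)=\alpha^{-1}\log\sum_ge^{\alpha Y_g(t)}$. Since $|Z_g|\le t'-t\le L$, Hoeffding's lemma gives

$$\Phi(t')-\Phi(t)\le\frac1\alpha\log\sum_gw_ge^{\alpha Z_g}\le\sum_gw_gZ_g+\frac\varepsilon2(t'-t).\tag{3}$$

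**Why pending bits are inexpensive.** Different experts may attain their maxima at different $h$. A union bound over all these choices could have $2^{k2^\ell}$ terms. We avoid it by sampling $m$ experts in the analysis.

Condition on $X^t$, which fixes the weights and all actions in the block. For a tuple $\mathbf g=(g^{(1)},\dots,g^{(m)})$ of experts, define

$$\hat p_u=\frac1m\sum_{i=1}^m\mathbf 1\{s_u=g^{(i)}_u\},\qquad\Lambda(\mathbf g)=\sum_{t<u\le t'}\log\cosh(c\hat p_u).$$

The average $m^{-1}\sum_iZ_{g^{(i)}}$ is a maximum of at most $2^{km}$ fixed linear forms in the fair signs $(-1)^{X_u}$. In each form, the coefficient at $u$ has magnitude at most $\hat p_u$. Therefore

$$\mathbb E_Q\Big[\exp\Big(\frac cm\sum_iZ_{g^{(i)}}-\Lambda(\mathbf g)\Big)\,\Big|\,X^t\Big]\le2^{km}.$$

Average this inequality over independent draws $g^{(i)}\sim w$. Jensen's inequality moves that average into the exponent, giving

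$$\log\mathbb E_Q\big[e^{c\sum_gw_gZ_g}\,\big|\,X^t\big]\le km\log2+\mathbb E_{\mathbf g}\Lambda(\mathbf g).$$

Each $\hat p_u$ has mean $p_u\le1/2$ and variance at most $1/(4m)$. Since $(\log\cosh)''\le1$, Taylor's theorem yields

$$\log\mathbb E_Q\big[e^{c\sum_gw_gZ_g}\,\big|\,X^t\big]\le km\log2+(t'-t)\Big(\log\cosh\frac c2+\frac{c^2}{8m}\Big).\tag{4}$$

**Summing the blocks.** By (2), $M\le\Phi(N)$. Also $\Phi(0)\le\alpha^{-1}\ell\log2$. Iterating (3) and (4) gives

$$\log\mathbb E_Qe^{cM}\le N\log\cosh\frac c2+\frac{c\ell L\log2}{\varepsilon}+\frac{c\varepsilon N}2+\frac{c^2N}{8m}+\Big(\frac NL+1\Big)km\log2.$$

Because $\varepsilon\le1$, we have $1/\varepsilon\le m\le2/\varepsilon$. Thus $\ell L/\varepsilon\le4\varepsilon N$, $Nkm/L=N/m\le\varepsilon N$, and $km\le2\varepsilon N$. The last four terms sum to at most

$$\big(4c\log2+c/2+c^2/8+3\log2\big)\varepsilon N\le(c+2)^2\varepsilon N.$$

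Lemma 1 proves Theorem 4. □

## 5 THE EXACT COST OF WITHHOLDING

**Theorem 5 (Worst-case exponents).** *Fix $0<\eta<1/2$, let $k=k_N$ be positive integers, and let $N\to\infty$. If $k=o(N)$, then $\mathcal E_{\rm fix}(N,k)\to\beta/2$. Moreover:*

1. *If $k=1$, then $\mathcal E_{\rm ad}(N,k)\to\beta-\log\cosh(c/3)$.*
2. *If $2\le k=o(\sqrt N)$, then $\mathcal E_{\rm ad}(N,k)\to\beta-\log\cosh(c/2)$. If instead $\liminf k/\sqrt N>0$, then $\limsup\mathcal E_{\rm ad}(N,k)$ is strictly below this value.*
3. *If $\sqrt{2N}\le k=o(N)$, then $\mathcal E_{\rm ad}(N,k)\to\beta/2$.*
4. *If $(k\log2)/N\to\rho>0$, then both $\mathcal E_{\rm fix}(N,k)$ and $\mathcal E_{\rm ad}(N,k)$ tend to $E_{\rm G}(\rho)$.*

The limits in parts 1–3 are strictly decreasing, since $\cosh^2(c/2)=(1+\cosh c)/2<\cosh c$. Lemma 2 and Theorems 3 and 4, with $\ell\le k$, give every required lower bound on an exponent. It remains to construct records that meet them.

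For part 1, use the connected paired-only record. Theorem 4 of Anonymous (2026) states that its optimal adaptive exponent is $\beta-\log\cosh(c/3)$. The compulsory control in that theorem changes the budget by at most one. Part 4 uses direct sums of covering codes and is proved in Appendix A. The other claims follow from one family of pairing graphs.

**Open and sealed sessions.** A *session* is a run of consecutive acquisitions, each compared with the first response of that run. No comparison joins different sessions. An *open* session releases each difference at once. A *sealed* session releases its differences after its last acquisition. During the $j$th session, the backlog is $j$ if the session is open, and at most $j-1+L_j$ if it is sealed and has length $L_j$.

**Lemma 6 (The cost of sessions).** *Take $p\ge0$ sealed sessions of total length $n$. Follow them by two possibly empty open sessions that divide the remaining $N-n$ acquisitions as evenly as possible. Then*

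$$-\log R_{\rm ad}\le n\frac\beta2+(N-n)\Big(\beta-\log\cosh\frac c2\Big)+c\sqrt{pn}+c\sqrt N+(p+3)\log2.\tag{5}$$

*Proof.* Fix a deterministic policy. Sessions can be complemented separately. If $A$ and $B$ are the sums of $(-1)^{X_t}$ over a session's controls and informative queries, that session contributes $|A+B|$ to the best null score and $|A-B|$ to the best alternative score.

In sealed session $j$, all query types are determined by earlier sessions. Let $U_j$ be the sum over the more frequent type, and $V_j$ the sum over the other. Both contributions are at least $U_j-|V_j|$. Given the past, these sums are independent under $Q$, and $U_j$ has at least $L_j/2$ terms. Jensen's inequality for $V_j$ gives

$$\mathbb E_Q\big[e^{c(U_j-|V_j|)}\,\big|\,\text{past}\big]\ge e^{\beta L_j/2-c\sqrt{L_j}}.$$

Let $W_1$ be $A+B$ for the first open session, and let $W_2$ be $A-B$ for the second. All contributions are nonnegative, so

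$$M\ge\sum_{j\le p}(U_j-|V_j|)+\min\{W_1,W_2\}.$$

The summands of $W_1$ and $W_2$ are independent fair signs, independent of the sealed sessions. Tilt each to have mean $\tanh(c/2)$, and write $\tilde{\mathbb E}$ for the tilted expectation. Then $\tilde{\mathbb E}|W_1-W_2|\le\sqrt N+1\le2\sqrt N$. Hence

$$\mathbb E_Qe^{c\min\{W_1,W_2\}}=\cosh^{N-n}(c/2)\;\tilde{\mathbb E}e^{-c|W_1-W_2|/2}\ge\cosh^{N-n}(c/2)\,e^{-c\sqrt N}.$$

Combine these bounds by successive conditioning, use $\sum_j\sqrt{L_j}\le\sqrt{pn}$, and apply (1) with loss at most $p+2$. □

**Why two bits reach the floor.** With $p=0$ the backlog is two, and (5) matches Theorem 4. This proves the limit in part 2. A single change of reference at the midpoint is thus as harmful as any XOR record of backlog $o(\sqrt N)$.

**Why the floor ends at the square root.** Suppose that $k\ge\gamma\sqrt N$ eventually, where $0<\gamma\le1$. Take $p=\lfloor\gamma\sqrt N/2\rfloor$ sealed sessions of length $p$. The backlog is at most $\max\{2p,p+2\}\le k$ for large $N$. The sealed fraction $n/N$ tends to $\gamma^2/4>0$, and the last three terms of (5) are $o(N)$. This proves the strict inequality in part 2.

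For part 3, put $\kappa=\lceil\sqrt{2N}\rceil$. Use sealed sessions of lengths $\kappa,\kappa-1,\dots$, cut off at time $N$. They cover the budget because $\kappa(\kappa+1)/2\ge N$, and their backlog is at most $\kappa\le k$. Now (5) gives exponent at most $\beta/2+O(N^{-1/4})$.

Finally, a fixed design has the same risk on one open session as on one sealed session. Taking $p=1$ and $n=N$ in (5) gives $\limsup\mathcal E_{\rm fix}(N,1)\le\beta/2$. With Appendix A, this completes the proof of Theorem 5. □

**Corollary 7 (Lost bits times pending bits).** *Let $2\le\ell\le k$ and $\ell=o(N)$. Among records of loss at most $\ell$ and backlog at most $k$, the worst adaptive exponent tends to $\beta-\log\cosh(c/2)$ if $k\ell=o(N)$. It tends to $\beta/2$ if $k\ell\ge2N$.*

*Proof.* The first claim follows from Theorem 4 and two open sessions. For the second, sealed sessions of lengths $k,k-1,\dots,k-\ell+1$ have total length at least $k\ell/2\ge N$. Cut them off at time $N$ and apply Lemmas 2 and 6. □

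## 6 ONE NONLINEAR BIT

A *general record* releases an arbitrary prescribed function of $X^t$ at time $t$. Its cells are the sets of raw histories consistent with the releases. Its backlog and loss are the base-two logarithms of the largest cell size at any time and at time $N$, respectively.

Let $H$ be binary entropy, $d(\cdot\|\cdot)$ binary relative entropy, and $I(\delta)=\log2-H(\delta)$. Let $\delta_*\approx0.110$ be the solution of $H(\delta_*)=\frac12\log2$ in $(0,1/2)$, and define

$$E_{\rm nl}=\min_{\delta_*\le\delta\le1/2}\big\{d(\delta\|\eta)+I(\delta)\big\}.$$

**Theorem 8 (The worst general record).** *Every sequence of general records with loss $o(N)$ admits fixed designs with exponent at least $E_{\rm nl}$. Conversely, for every $\varepsilon>0$ there are records of loss at most one, with backlog bounded independently of $N$, whose adaptive exponent is at most $E_{\rm nl}+\varepsilon$. For every $0<\eta<1/2$, $E_{\rm nl}<\beta/2$.*

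An XOR record of loss one confuses every string with the same translate of that string, so a design can keep away from the translate. A nonlinear record can assign different translates to different strings and thereby cover every design. Appendix B gives the proof. Table 3 compares the exponents.

**Table 3:** Worst-case adaptive exponents, evaluated from Theorems 5 and 8.

| $\eta$ | $k=0$ | $k=1$ | $2\le k=o(\sqrt N)$ | $\sqrt{2N}\le k=o(N)$ | $E_{\rm nl}$ |
|---|---|---|---|---|---|
| 0.1 | 0.5108 | 0.4452 | 0.3670 | 0.2554 | 0.2231 |
| 0.2 | 0.2231 | 0.1967 | 0.1643 | 0.1116 | 0.1054 |
| 0.3 | 0.0872 | 0.0772 | 0.0649 | 0.0436 | 0.0426 |

## 7 RELATION TO EARLIER WORK

**Paired-only audits.** Anonymous (2026) introduces the response model, solves the connected record exactly, and leaves other forms of compression outside its scope. Our use of a fair reference measure and the balancing rule in Theorem 3 come from that paper. We add the optimization over records, which shows that its record is extremal at backlog one and determines what further withholding costs.

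**Controlled sensing and feedback.** The value $\beta-\log\cosh(c/3)$ is the zero-rate feedback exponent of the binary symmetric channel (Berlekamp, 1964; Burnashev, 2022). Burnashev & Yamamoto (2008) study noisy feedback, and Zong (2026) treats noiseless feedback for general finite channels. In those problems the decoder sees the channel outputs. Here both the policy and the decision see only a quotient.

Adaptation does not improve the exponent for two simple memoryless hypotheses (Hayashi, 2009; Nitinawarat et al., 2013). This motivates sealed sessions and is used in Appendix A. Vijayan (2025) gives a differential-game description for a fixed finite set of hypotheses and immediately observed samples. Theorem 4 must allow a growing latent space and delayed releases.

**Experts and delay.** The weights in Table 2 are those of Hedge (Freund & Schapire, 1997). A product of delay and log-cardinality also governs regret in delayed prediction (Weinberger & Ordentlich, 2002). A backlog bound does not bound delay, however, because one bit may remain pending throughout the audit. Estimate (4) handles this difference using Maurey's sampling idea (Pisier, 1981).

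**Linear codes.** Lemma 2 is an application of Gallager's (1965) method, and the covering codes in Appendix A are classical (Cohen, 1983). Haim & Kochman (2018) use syndromes for distributed testing, with the code chosen to help the test. Barg & Forney (2002) show that typical random linear codes attain Gallager's exponents, whereas typical unstructured codes do worse at low rates. Theorems 5 and 8 exhibit a similar contrast when the code is adversarial and the design responds to it adaptively.

## 8 INTERPRETATION AND LIMITS

The number of discarded bits says little by itself about the cost of a record. Two linear bits can cost as much as $N^{0.49}$ linear bits, while one nonlinear bit can cost more than $N^{0.99}$ of them. On the plateau of Theorem 4, the ratio of the raw exponent to the adaptive exponent tends to $4/3$ as $\eta\uparrow1/2$ and to $2$ as $\eta\downarrow0$.

For $k\sim\gamma\sqrt N$ with $0<\gamma<\sqrt2$, we show that the exponent has left the plateau but do not determine it. We do not claim that $\sqrt2$ is the best constant. Theorem 8 likewise does not give the nonlinear exponent at each particular finite backlog. The protocol in Table 2 uses the horizon and the whole release schedule, and its direct implementation takes time exponential in $k$. All results assume independent flips at a common rate and a fixed budget.

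**Design implication.** A record's specification should say when comparisons become available, as well as which ones are kept. Refreshing the reference $o(\sqrt N)$ times leaves a strict gain from adaptation if differences are published at once. Sealing the same sessions removes that gain, although the final stored record has the same form.

## A BACKLOG PROPORTIONAL TO THE BUDGET

We prove that $\limsup\mathcal E_{\rm ad}(N,k)\le E_{\rm G}(\rho)$ in part 4 of Theorem 5.

### A.1 Reduction to one block

For a subspace $C\subseteq\mathbb F_2^n$, let $P$ be the noise law on $\mathbb F_2^n$ and define

$$b(C)=\max_{s\in\mathbb F_2^n}\Big(-\log\sum_{F\in\mathbb F_2^n/C}\sqrt{P(F)P(F+s)}\Big).$$

Let $f(\rho)$ be the infimum of $b(C)/n$ over all $n$ and $C$ with $(\dim C)\log2\le\rho n$. This function is finite, nonnegative and nonincreasing. The quantity $b$ is additive under direct sums, so $f$ is midpoint convex. It is therefore convex and continuous on $(0,\infty)$.

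Fix $0<\rho'<\rho$ and a subspace $C$ admissible for $\rho'$. Divide the acquisitions into blocks of length $n$, and release each block's coset when the block ends. The backlog is at most $\rho'N/\log2+n$, which is at most $k$ for large $N$. Release the fewer than $n$ leftover responses directly. Each leaves at least a fraction $2\eta$ of the Bayes risk, because both outcomes have probability at least $\eta$ under both hypotheses. The leftovers thus do not affect the exponent.

We use Proposition 1 of Nitinawarat et al. (2013). For two simple hypotheses, finitely many actions, and conditionally memoryless finite-valued observations with common support, the optimal causal error exponent, defined as an upper limit, equals the largest Chernoff information of a single action.

Here an action is a block design $s$, with laws $P(F)$ and $P(F+s)$. Translation by $s$ exchanges these laws. The convex function $\lambda\mapsto\sum_FP(F)^\lambda P(F+s)^{1-\lambda}$ is therefore minimized at $1/2$, and the exponent per block is $b(C)$. Optimizing over $C$ and letting $\rho'\uparrow\rho$ gives

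$$\limsup\mathcal E_{\rm ad}(N,k)\le f(\rho).$$

### A.2 Covering codes and a supporting line

Fix $0<\delta<1/2$. There are subspaces $C\subseteq\mathbb F_2^n$ with $(\dim C)\log2\le nI(\delta)+o(n)$ such that every coset contains a vector of weight at most $\delta n$. To see this, suppose that a fraction $u$ of the cube lies farther than $\delta n$ from the current subspace. Adjoining a uniform vector leaves expected fraction $u^2$. Start from $\{0\}$, and let $V=e^{nH(\delta)+o(n)}$ be the volume of the ball. Some $j$ generators then leave fraction at most $\exp(-2^{j-n}V)$. This is below $2^{-n}$ once $2^j\ge n2^n/V$.

Such a subspace satisfies two bounds.

First, any design $s$ may be replaced by a representative $s'\in s+C$ of weight at most $\delta n$. By Cauchy–Schwarz,

$$\sum_F\sqrt{P(F)P(F+s')}\ge\sum_x\sqrt{P(x)P(x+s')}\ge e^{-\beta\delta n}.$$

Second, there are at least $e^{nH(\delta)-o(n)}$ cosets, each of mass at least $\eta^{\delta n}(1-\eta)^{(1-\delta)n}$. The same sum is therefore at least $e^{-nd(\delta\|\eta)-o(n)}$.

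Continuity of $f$ now gives

$$f(I(\delta))\le\min\{\beta\delta,\ d(\delta\|\eta)\}.$$

Let $-r\le0$ be the slope of a supporting line of $f$ at $\rho$. For every $0<\delta<1/2$,

$$f(\rho)+r\rho\le\min\{\beta\delta,\ d(\delta\|\eta)\}+rI(\delta).$$

If $r\le1$, choose $\delta/(1-\delta)=(\eta/(1-\eta))^{1/(1+r)}$, for which $d(\delta\|\eta)+rI(\delta)=\Gamma(r)$. If $r\ge1$, choose $\delta/(1-\delta)=e^{-\beta/r}$, for which $\beta\delta+rI(\delta)=\Gamma(r)$. In both cases $f(\rho)\le\Gamma(r)-r\rho\le E_{\rm G}(\rho)$. □

## B PROOFS FOR GENERAL RECORDS

### B.1 The fixed-design guarantee

Suppose that final cells have size at most $K=e^{o(N)}$. Let $V_w$ be the volume of a Hamming ball of radius $w$, and put $q_w=\eta^w(1-\eta)^{N-w}$. For a design $s$ and a cell $F$, define

$$w(F)=\max\Big\{\min_{x\in F}|x|,\ \min_{x\in F}|x+s|\Big\}.$$

Then $\min_\theta P_\theta(F)\le Kq_{w(F)}$.

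Let $J_w$ count the cells with $w(F)\le w$. At most $V_w$ cells meet the ball around zero. For uniform $s$, each meets the ball around $s$ with probability at most $KV_w2^{-N}$. By Markov's inequality and a union bound, some $s$ satisfies

$$J_w\le(N+2)KV_w^2\,2^{-N}\qquad\text{for all }0\le w\le N.$$

For $w=\delta N\le N/2$, we have $V_w\le e^{NH(\delta)}$. Since $J_w$ is an integer, it vanishes unless $\delta\ge\delta_*-o(1)$. For each remaining $w\le N/2$, the cells with $w(F)=w$ contribute at most

$$KJ_wq_w\le(N+2)K^2e^{-N[d(\delta\|\eta)+I(\delta)]}$$

to $\sum_F\min_\theta P_\theta(F)$. The cells with $w(F)>N/2$ together contribute at most $K2^Nq_{N/2}=Ke^{-Nd(1/2\|\eta)}$, and $d(1/2\|\eta)\ge E_{\rm nl}$. Summing gives $R_{\rm fix}\le e^{-NE_{\rm nl}+o(N)}$.

### B.2 A record that loses one bit

Choose $\delta\in(\delta_*,1/2)$ with $d(\delta\|\eta)+I(\delta)\le E_{\rm nl}+\varepsilon/2$. For a large block length $n$, put $w=\lfloor\delta n\rfloor$ and $V=\binom nw$. Let $S$ contain $\lfloor V/2\rfloor$ strings of weight $w$. Choose a uniformly random injection $\pi$ from $S$ into $\mathbb F_2^n\setminus S$. Extend it to an involution that fixes all strings outside $S\cup\pi(S)$.

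For each $s$, at least $V/2$ strings at distance $w$ from $s$ lie outside $S$. The count

$$\#\{x\in S:|\pi(x)+s|=w\}$$

is therefore hypergeometric with mean at least $2J$, where $J=V^2/(12\cdot2^n)$. The Chernoff bound remains valid for sampling without replacement (Hoeffding, 1963), so this count is below $J$ with probability at most $e^{-J/4}$. Since $\delta>\delta_*$, the number $J$ grows exponentially in $n$. For large $n$, some $\pi$ thus has count at least $J$ for all $2^n$ designs.

Fix such $n$ and $\pi$, and let $\pi$ act block by block on longer strings. At the end of each block, release the unordered pair $\{x,\pi(x)\}$, where $x$ is the entire raw history. Release leftover responses directly, as in Appendix A.1. This record has loss at most one and backlog at most $n+1$.

A deterministic policy fixes each block's design from the earlier releases, which are the same along $x$ and $\pi(x)$. Over $B=\lfloor N/n\rfloor$ blocks, successive choices give at least $J^B$ histories in which every block satisfies $x_j\in S$ and $|\pi(x_j)+s_j|=w$. These histories lie in distinct cells, because $\pi(S)\cap S=\varnothing$.

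Put $q=\eta^w(1-\eta)^{n-w}$. Each such cell has mass at least $q^B$ under the null, through $x$, and under the alternative, through $\pi(x)$. The Bayes risk on the full blocks is therefore at least $\frac12(Jq)^B$. Conditioning on the seed extends this bound to randomized policies. Finally,

$$-\frac1n\log(Jq)\longrightarrow d(\delta\|\eta)+I(\delta),$$

so a sufficiently large fixed $n$ gives exponent at most $E_{\rm nl}+\varepsilon$.

### B.3 Strict comparison with XOR records

The unconstrained minimizer of $d(\delta\|\eta)+I(\delta)$ satisfies $\delta/(1-\delta)=e^{-c}$. If $\eta\ge1/10$, it is at least $1/4>\delta_*$. The arithmetic–geometric mean inequality then gives

$$E_{\rm nl}=-\log\frac{1+e^{-\beta}}2<\frac\beta2.$$

If $\eta<1/10$, evaluating at $\delta=1/4$ gives

$$E_{\rm nl}-\frac\beta2\le\frac12\log\frac{27}{32(1-\eta)}<0.$$

This completes the proof of Theorem 8. □
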